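# Credible Data Aggregation for Private Crowdsensing: The Cost of a Platform That Can Denoise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the crowdsensing auction of Zhang, Yang, He, Li and Zhang, workers send individually perturbed reports to a platform, and are paid for the privacy loss of a weighted sum whose total noise is Laplace. We ask whether a platform that values accuracy would want to release this sum. It would not: at small privacy levels, clipping the reports removes most of the noise. We call a scheme $\eta$-*credible* if no other use of the reports lowers the worst-case mean squared error by more than a fraction $\eta$. Consider individual privacy levels $w_i/\sigma\le1$, where $w_i$ are the weights and $\sigma$ is small, and an additive privacy slack $\delta$. For independent reports that are discrete or have densities, the optimal error of a credible scheme is $\Theta(\sigma^2\log\frac1{\eta+\delta})$ for small $\eta,\delta$ with $\eta+\delta\ge e^{-1/\sigma}$. Shared randomness lowers this cost even when the platform sees it, provided the recipient of the result does not. For $\delta=0$, $\eta\ge\sigma$ and a shared signal with a fixed number $m$ of values, the logarithm is replaced by its $m$-fold iterate, and this is tight. One shared real number recovers exactly Laplace noise, with $\eta=O(\sigma^2)$.**

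***Index Terms*—Crowd sensing, differential privacy, data aggregation, credibility, minimax estimation.**

## I. INTRODUCTION

### A. Motivation

Zhang *et al.* [1] transfer the task of adding noise from the platform to the workers. Each auction winner perturbs her reading by a difference of gamma variables, so that the weighted sum of the reports carries Laplace noise. She is protected mostly by the noise of the others, and the auction prices this externality.

The platform, however, sees every report, and the externality exists only if it adds the reports as prescribed. The platform also cares about accuracy, so it has a reason to do something else. This leads to our question: *how accurate can a private release be if it must also be the platform's best use of the reports, or nearly so?* There are two challenges.

- *Arbitrary Reports.* Workers could use nonadditive and nonidentical randomizers, and the platform could add noise of its own. A lower bound must find a profitable deviation for every overly accurate design.
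- *Arbitrary Deviations.* A construction must resist every estimator, including nonlinear ones that exploit the bounded range of the data.

### B. Summary of Main Contributions

The following results hold in the model of Section II under Assumption 1. The benchmark is the Laplace distortion $2\sigma^2$.

- *Independent Workers.* For $\eta+\delta\ge e^{-1/\sigma}$, the optimal distortion is $\Theta(\sigma^2\log\frac1{\eta+\delta})$ (Theorems 1–3). With $\eta=\delta=0$, equal weights and a constant privacy level, no scheme beats the order of local differential privacy.
- *A Common Signal.* For fixed $m$, pure privacy and $\eta\ge\sigma$, a signal with $m$ values gives optimal distortion of order $\sigma^2$ times the $m$-fold logarithm of $1/\eta$ (Theorems 1 and 3). In particular, one shared biased coin turns $\log$ into $\log\log$.
- *Credible Laplace Noise.* Gaussian shares with a common random variance give the same Laplace sum as [1], and are $64\pi^2\sigma^2$-credible (Theorem 4).
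- *Payments.* In a large crowd with comparable unit privacy costs, the compensation owed to the workers grows by the square root of the distortion overhead (Corollary 1).

### C. Related Work

Infinitely divisible noise is a standard tool for distributed privacy [2]–[4], usually with secure aggregation [5] hiding the individual shares. A server can also be made to prove that it followed the protocol [6]. Recently, Pathegama *et al.* [7] approached central accuracy under local privacy by correlating the users' noise. These remedies rely on cryptography or on correlated randomness hidden from the server, and we use neither. The term *credible* is borrowed from Akbarpour and Li [8], who study auctioneers that may deviate from their own rules.

The closest lower bounds concern single-message shuffling. There, pure privacy gives no advantage over local privacy [9]. Binary counting has squared error $\Omega(\log N)$ for inverse-polynomial $\delta$ [10], and its limiting minimax risk is characterized in [11]. A shuffled protocol yields a $0$-credible scheme, since an optimal estimator can be symmetrized. Credible schemes form a larger class, to which those bounds do not apply. For example, unnormalized real sums have squared error of order $N^{1/3}$ under single-message shuffling [12], whereas Theorem 2 gives them an error independent of $N$.

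Lemma 1 combines Hájek's projection [13] with the duality method of Polyanskiy and Wu [14]. Their characterization for fixed data is informative above the rate $1/N$, while our errors are near $1/N^2$, so we prove the version we need. The Gaussian mixture representation of the Laplace law is classical [15]. Occasional Laplace-like noise was used to obtain pure privacy in [16].

Section II gives the model, Section III the lower bound, and Section IV the constructions. Section V compares distortions and payments, and Section VI concludes.

## II. DATA AGGREGATION WITHOUT COMMITMENT

### A. System Overview

Worker $i\in\{1,\dots,N\}$ holds $d_i\in[0,1]$ and has a public weight $w_i>0$, with $\sum_iw_i=1$. A task agent wants $T=\sum_iw_id_i$. A *scheme* has three steps.

- **Signal.** A common signal $J$ is drawn independently of the data. We write $m$ for the number of its values, so $m=1$ in [1].
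- **Reports.** Given $J$, the workers independently draw reports $Y_i\sim Q_i(\cdot\mid d_i,J)$. Losers of the auction send a constant.
- **Release.** The platform sees $(J,Y_1,\dots,Y_N)$ and applies a possibly randomized real-valued *aggregator* $A$. The task agent sees only its output.

For each $i$ and each value of $J$, we assume that the laws $Q_i(\cdot\mid d_i,J)$ have densities with respect to a common $\sigma$-finite measure. This covers all discrete reports and all additive noise with a density.

### B. Design Objectives

As in [1], the *distortion* of $A$ is $D(A)=\sup_{\mathbf d}\mathbb E_{\mathbf d}(A-T)^2$. Let $D^*$ be its infimum over all aggregators of the same signal and reports.

*Definition 1 (Credibility):* A scheme is $\eta$-*credible* if $D^*\ge(1-\eta)D(A)$.

*Definition 2 (Privacy):* A scheme is $(\sigma,\delta)$-*private for worker $i$* if, for all $\mathbf d,\mathbf d'$ differing only in entry $i$ and all Borel sets $O$,
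$$\Pr\nolimits_{\mathbf d}[A\in O]+\delta\le e^{w_i/\sigma}\big(\Pr\nolimits_{\mathbf d'}[A\in O]+\delta\big).\tag{1}$$
It is $(\sigma,\delta)$-*private* if this holds for every worker.

Inequality (1) is $(\epsilon_i,(e^{\epsilon_i}-1)\delta)$-differential privacy with $\epsilon_i=w_i/\sigma$. For $\delta=0$ it is the guarantee given to winners in [1]. It protects the release, and does not hide the reports from the platform.

*Assumption 1:* We have $\max_iw_i\le\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small absolute constant, and $0\le\eta,\delta\le1/10$.

This assumption is in force throughout. For equal weights and privacy level $\epsilon$, we have $\sigma=1/(\epsilon N)$, so it asks for $\epsilon\le1$ and a large crowd. The letters $c,C,C_0,C_1$ denote positive absolute constants. The iterated logarithms are
$$L_0(\gamma)=1/\gamma,\qquad L_{l+1}(\gamma)=\max\{1,\ln L_l(\gamma)\}.$$

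### C. Credibility Versus Gamma Shares

In [1], each of $S$ winners reports $d_i+(G_i-G_i')/w_i$, where the $G_i,G_i'$ are independent gamma variables of shape $1/S$ and scale $\sigma$. Let $w$ be the largest weight of a winner, $\epsilon=w/\sigma$, and $\ell=\ln(1+1/\epsilon)$.

*Proposition 1:* Clipping each report to $[0,1]$ changes the mean squared noise in the winners' weighted sum from $2\sigma^2$ to at most $16\sigma^2\epsilon^2\ell^2$. The pure privacy level of the heaviest winner becomes at least $\ln(S/(3.2\ell))$.

*Proof:* Since $\min(x,w)\le1.6w(1-e^{-x/w})$ for $x\ge0$,
$$\mathbb E\min(G_i,w)\le1.6w\big(1-(1+1/\epsilon)^{-1/S}\big)\le1.6w\ell/S.$$
The weighted error $e_i$ after clipping has $|e_i|\le w$ and $|e_i|\le\min(G_i,w)+\min(G_i',w)$. By independence and $\ell\ge\ln2$,
$$\mathbb E\Big(\sum_ie_i\Big)^2\le(3.2w\ell)^2+3.2w^2\ell\le16w^2\ell^2.$$
The clipped sum vanishes exactly when all reports are nonpositive. The heaviest winner's report is nonpositive with probability $1/2$ if $d_i=0$, and with probability at most $\Pr[G_i'\ge w]\le1.6\ell/S$ if $d_i=1$. Taking the ratio proves the second claim. □

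For $\epsilon=0.01$ and $S=10^4$, clipping removes over 98% of the mean squared noise and raises the privacy level above $6$.

## III. LOWER BOUND: THE CASE WITH ARBITRARY REPORTS

### A. Mathematical Formulation

We minimize $D(A)$ over all signals, reports and aggregators, subject to credibility and privacy. The lower bound needs privacy for only half of the total weight.

*Theorem 1:* Suppose a scheme with at most $m$ signal values is $\eta$-credible, and is $(\sigma,\delta)$-private for a set of workers of total weight at least $1/2$. Then
$$D(A)\ge\frac cm\,\sigma^2L_m(\gamma),\qquad\gamma=\max\{\eta+\delta,\ e^{-1/\sigma}\}.$$

Privacy forces $A$ to make large errors with at least exponentially small probability. We will show that independence lets the platform recognize and correct such errors, unless they come from rare values of the signal.

### B. Design of the Deviation

In this subsection $m=1$. We first replace an arbitrary aggregator by an additive one.

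*Lemma 1:* Suppose $D(A)\le V$. There are bounded measurable functions $g_i$ and a constant $b$ such that the variables $h_i=g_i(Y_i)-w_id_i$ satisfy, for every $\mathbf d$,
$$\sum_i\mathbb E_{d_i}h_i^2\le2V,\qquad\Big|\sum_i\mathbb E_{d_i}h_i-b\Big|\le2\sqrt V.$$

*Proof:* After clipping $A$ and averaging over its randomness, we may assume it is deterministic with values in $[0,1]$. It suffices to find $g=(g_i)$ satisfying, for all $\mathbf d,\mathbf d'$,
$$\sum_i\mathbb E_{d_i}h_i^2\le2V,\qquad\sum_i(\mathbb E_{d_i}h_i-\mathbb E_{d_i'}h_i)\le4\sqrt V.\tag{2}$$
We then take $b$ to be the midpoint of the range of $\sum_i\mathbb E_{d_i}h_i$.

Restrict each $g_i$ to the ball of radius $2$ in $L^\infty$ of the dominating measure. The product of these balls is convex and weak-* compact. The second expression in (2) is affine and continuous. The first is convex and lower semicontinuous, because $\mathbb E h^2$ is the supremum of $\mathbb E(2uh-u^2)$ over bounded functions $u$.

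Fan's minimax theorem [17] permits exchanging a minimum and a supremum when the function is convex and lower semicontinuous on a compact convex set, and affine in the other variable. It therefore suffices to satisfy each finite convex combination of the constraints (2). Such a combination depends only on the marginal distributions of its data vectors. So we fix finitely supported distributions $\pi_i,\mu_i^+,\mu_i^-$ on $[0,1]$, and seek $g$ with
$$\sum_i\int\mathbb E_ah_i^2\,\pi_i(da)\le2V,\qquad\sum_i\int\mathbb E_ah_i\,(\mu_i^+-\mu_i^-)(da)\le4\sqrt V.\tag{3}$$

For $s\in[0,1]$, draw the data independently with
$$d_i\sim\tfrac12\pi_i+\tfrac s2\mu_i^++\tfrac{1-s}2\mu_i^-.$$
The mean error $\beta(s)=\mathbb E(A-T)$ is a polynomial in $s$, and $|\beta|\le\sqrt V$ on $[0,1]$. By the mean value theorem, some $s$ has $\beta'(s)\le2\sqrt V$. For this $s$, define
$$g_i(y)=\mathbb E\Big[A(y,Y_{-i})-\sum_{l\ne i}w_ld_l\Big]-\beta(s)\in[-2,2].$$
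Then $h_i=\mathbb E[A-T\mid d_i,Y_i]-\beta(s)$.

The pairs $(d_i,Y_i)$ are independent, so the $h_i$ are projections of $A-T$ onto orthogonal subspaces. Hence $\sum_i\mathbb Eh_i^2\le V$. The law of $d_i$ is at least $\pi_i/2$, which gives the first inequality in (3). By the product rule, the second sum in (3) equals $2\beta'(s)\le4\sqrt V$. □

Truncating the summands now gives an estimate with light tails.

*Lemma 2:* If $D(A)\le K\sigma^2$ with $K\ge1$, then some aggregator $B$ satisfies
$$\mathbb E_{\mathbf d}\,e^{5|B-T|/\sigma}\le2e^{C_0K}\qquad\text{for every }\mathbf d.$$

*Proof:* Measure weights and estimates in units of $\sigma$, so that $w_i\le1$. Take $g_i,b$ from Lemma 1, clip $g_i$ to $[-1,w_i+1]$, and call the result $\tilde g_i$. Set $B=\sum_i\tilde g_i(Y_i)-b$ and $\xi_i=\tilde g_i(Y_i)-w_id_i$. Then
$$|\xi_i|\le\min(2,|h_i|),\qquad|\xi_i-h_i|\le(|h_i|-1)_+\le h_i^2/4.$$
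Thus $\sum_i\mathbb E\xi_i^2\le2K$ and $|\mathbb E(B-T)|\le2\sqrt K+K/2$. For $|\xi|\le2$ we have $e^{\pm5\xi}\le1\pm5\xi+e^{10}\xi^2$. Independence gives
$$\mathbb Ee^{\pm5(B-T)}\le\exp\big(10\sqrt K+5K/2+2e^{10}K\big).$$
Adding the two bounds proves the lemma. □

The platform's deviation is to project its prescribed release onto an interval centered at $B$.

### C. Analysis of the Deviation

Fix a scheme as in Theorem 1 and continue to use units of $\sigma$. The weights are now at most $1$ and sum to $\Omega=1/\sigma$. By (1), changing the data of protected workers of total weight $t$ changes $\Pr[A\in O]+\delta$ by a factor of at most $e^t$.

Let $V$ be the distortion in these units. We first note that
$$V>1/100.\tag{4}$$
To see this, start at $\mathbf d=0$ and move protected workers of total weight in $[1,2]$ to the value $1$. Chebyshev's inequality for the event $A\ge1/2$ gives $1-4V+\delta\le e^2(4V+\delta)$. Since $\delta\le1/10$, this implies (4). The argument does not use credibility.

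Put $K=\max(1,V)$. Discard signal values of probability zero; this can only strengthen the bound to be proved. Order the rest by their probabilities $q_1\ge\dots\ge q_m>0$, and let $\tau_j=\sum_{l>j}q_l$.

*Lemma 3:* For every $j$, $\ \max(\gamma,\tau_j)\ge\exp(-C_1K/q_j)$.

*Proof:* Define
$$K_j=K/q_j,\qquad r=(C_0+11)K_j,\qquad\theta=e^{-4r-8K_j},\qquad x=2r+1+2\sqrt K.$$
For large enough $C_1$, both $\theta/4$ and $e^{-8x}$ are at least $e^{-C_1K_j}$. Since $\gamma\ge\max(\delta,e^{-\Omega})$, the claim holds unless
$$\delta\le\theta/4,\qquad\tau_j\le\theta/4,\qquad x\le\Omega/8.$$
We assume these inequalities and prove $\eta\ge\theta$.

Conditionally on $J=l\le j$, the distortion of $A$ is at most $V/q_l\le K_j$. Apply Lemma 2 for each such $l$ to obtain an estimate $B$ on the event $J\le j$. For every $\mathbf d$,
$$\mathbb E_{\mathbf d}\big[e^{5(|B-T|-r)};\,J\le j\big]\le2e^{C_0K_j-5r}=2\theta e^{-3K_j}\le\theta/10.\tag{5}$$
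Let $A'$ be the projection of $A$ onto $[B-r,B+r]$ if $J\le j$, and let $A'=A$ otherwise. We always have
$$(A'-T)^2\le(A-T)^2+(|B-T|-r)_+^2\,\mathbf 1\{J\le j\}.\tag{6}$$
By (5), the last term has expectation at most $\theta/10$. Also by (5), $\Pr[J\le j,\ |B-T|>r]\le\theta/10$.

Now fix any $\mathbf d$. Among the protected workers, either those with $d_i\le1/2$ or those with $d_i\ge1/2$ have total weight at least $\Omega/4\ge2x$. Choose a subset of that group with weight in $[2x,2x+1]$, and shift its data by $1/2$ in a common feasible direction. This gives $\mathbf d'$ with $|T(\mathbf d')-T(\mathbf d)|\ge x$.

Under $\mathbf d'$, the event $|A-T(\mathbf d')|\le2\sqrt K$ has probability at least $3/4$. On this event $|A-T(\mathbf d)|\ge2r+1$. Privacy therefore gives
$$\Pr\nolimits_{\mathbf d}\big[|A-T(\mathbf d)|\ge2r+1\big]+\delta\ge\tfrac34e^{-2x-1}\ge\theta.$$
Consequently, under $\mathbf d$, the event
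$$\{J\le j,\quad|B-T|\le r,\quad|A-T|\ge2r+1\}$$
has probability at least $\theta-\delta-\tau_j-\theta/10\ge2\theta/5$. On it, $|A'-T|\le2r$, so the squared error drops by at least $4r+1$. Using (6) elsewhere, we obtain
$$\mathbb E_{\mathbf d}(A-T)^2-\mathbb E_{\mathbf d}(A'-T)^2\ge\tfrac25\theta(4r+1)-\tfrac1{10}\theta\ge\theta V.\tag{7}$$
This holds for every $\mathbf d$, so credibility forces $\eta\ge\theta$. □

*Proof of Theorem 1:* Take $C_1\ge1$, and set $x_j=C_1K/q_j$ and $y=C_1Km$. Then $x_1\le y$. Let $j$ be the first index with $\tau_j<e^{-x_j}$, which exists because $\tau_m=0$. Lemma 3 gives $\ln(1/\gamma)\le x_j$.

For $l<j$ we have $q_{l+1}\ge\tau_l/m\ge e^{-x_l}/m$, and hence $x_{l+1}\le ye^{x_l}$. Define $z_1=2y$ and $z_{l+1}=e^{z_l}$. Since $2y\le e^y\le e^{z_l/2}$, induction gives $x_l\le z_l/2$ for all $l\le j$.

Thus $L_1(\gamma)\le z_m$, and taking $m-1$ further logarithms gives $L_m(\gamma)\le z_1=2C_1Km$. Finally, $K\le100V$ by (4). □

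*Remark:* The improvement (7) holds at every data vector. Theorem 1 therefore also covers a Bayesian platform with any prior, provided no deviation lowers its Bayes risk by more than $\eta D(A)$.

## IV. CREDIBLE AGGREGATION: THE CASE WITH GAUSSIAN SHARES

### A. Mechanism Design

Let $\mathcal S$ be any winner set of total weight $W\ge1/2$, and put $u=1-W$. In Algorithm 1, each winner contributes a part of the total Gaussian variance proportional to her weight. This makes the weighted sum a sufficient statistic when all winners hold the same value.

---
**Algorithm 1** Aggregation With a Common Variance

**Input:** winner set $\mathcal S$, the law of a positive random variable $R$, and a probability $p$.

1. Draw the common signal $R$.
2. Each winner $i$ adds independent $\mathcal N(0,R/(Ww_i))$ noise to $d_i$.
3. Independently, with probability $p$, one designated winner $i$ also adds Laplace noise of scale $16\sigma/w_i$.
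4. The platform computes $Z=\sum_{i\in\mathcal S}w_iY_i$ and releases a function of $Z$, specified below.

---

Given $R$, the Gaussian part of the noise in $Z$ has variance $R$. Changing $d_i$ shifts $Z$ by at most $w_i$.

### B. Analysis of Credibility

*Lemma 4:* The reports of Algorithm 1 have the following properties.

1. If $R$ is constant and $p=0$, then some $\psi:\mathbb R\to[0,1]$ satisfies $D(\psi(Z))=D^*\le R+u^2/4$. Every aggregator of distortion $D^*$ equals $\psi(Z)$ almost surely under every $\mathbf d$.
2. In general, $A=Z+u/2$ has distortion $\mathbb ER+512p\sigma^2+u^2/4$. It is $\eta$-credible whenever
$$\eta\ge\frac{512p\sigma^2+16\pi^2\,\mathbb ER^2}{\mathbb ER}.\tag{8}$$

*Proof:* Consider data vectors in which all winners hold $t/W$ and the losers' weighted total is $a$, where $(t,a)\in[0,W]\times[0,u]$. Given $R$ and without Step 3, the log-likelihood is $(tZ-t^2/2)/R$ plus a term independent of $(t,a)$. Thus $Z$ is sufficient for this family.

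For part 1, consider estimating $t+a$ from $Z\sim\mathcal N(t,R)$. The parameter and action sets are compact, the loss is continuous, and the law of $Z$ is continuous in total variation. By Wald's minimax theorem [18], there is a least favorable prior whose posterior mean $\psi$ is minimax.

Transfer this prior to the data vectors above. By sufficiency, $\psi(Z)$ is the posterior mean given all reports. Its risk at an arbitrary data vector depends only on the winners' and losers' weighted totals, so its distortion equals its Bayes risk. Hence it is optimal, and comparison with $Z+u/2$ bounds its distortion. Any other optimal aggregator is also Bayes, and so equals $\psi(Z)$ almost surely under the prior. The report laws under all data vectors are mutually absolutely continuous, which extends this to every $\mathbf d$.

For part 2, the distortion formula is the sum of the variance and the largest squared bias. To bound $D^*$ from below, reveal the noise of Step 3 to the platform. Let $a$ be uniform on $\{0,u\}$. Independently, give $t$ the classical density $(2/W)\sin^2(\pi t/W)$, whose Fisher information is $I=4\pi^2/W^2\le16\pi^2$. Given $R$, the van Trees inequality [19] bounds the Bayes risk for $t$ from below by $1/(R^{-1}+I)\ge R-IR^2$. Therefore
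$$D^*\ge\mathbb ER-16\pi^2\,\mathbb ER^2+u^2/4.$$
Since $D(A)\ge\mathbb ER$, condition (8) implies credibility. □

### C. Analysis of Privacy and Distortion

First, we treat a platform that optimizes exactly.

*Theorem 2:* Let $\delta>0$, $R=2\sigma^2\ln(1/\delta)$ and $p=0$. An optimal aggregator exists, and every optimal aggregator is $(\sigma,\delta)$-private, with distortion at most $2\sigma^2\ln(1/\delta)+u^2/4$.

*Proof:* By Lemma 4, it suffices to show that $Z$ is private. Use units of $\sigma$, and let $k=2\ln(1/\delta)$, $G\sim\mathcal N(0,k)$ and $F(t)=\Pr[t+G\in O]$. Then $F'(t)=\mathbb E[(G/k)\mathbf 1\{t+G\in O\}]$, so
$$|F'|-F\le\mathbb E(G/k-1)_+\le\frac{e^{-k/2}}{\sqrt{2\pi k}}\le\delta.$$
Thus $\ln(F+\delta)$ is $1$-Lipschitz, which gives (1). □

Next, we obtain pure privacy. Each signal value covers the Gaussian tail of the preceding one, and Step 3 covers the last tail.

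*Lemma 5:* The following holds for a sufficiently large absolute constant $\kappa$. Let $k_1\ge\kappa$ and $k_{j+1}=e^{k_j/100}$ for $1\le j<n$. Let $R=k_j\sigma^2$ with probability $q_j$, where $q_j=k_j^{-2}$ for $j\ge2$ and $q_1$ is the remaining probability. Let $p=e^{-k_n/100}$. Then $Z$ is $(\sigma,0)$-private and $\mathbb ER\le(k_1+1)\sigma^2$.

*Proof:* Use units of $\sigma$. For large $\kappa$ we have $k_{j+1}\ge4k_j$. Hence $q_1>0$ and $\mathbb ER\le k_1+\sum_{j\ge2}1/k_j\le k_1+1$.

Let $\phi_k$ be the $\mathcal N(0,k)$ density. The noise in $Z$ has density $f=(1-p)f_0+pf_1$, where $f_0=\sum_lq_l\phi_{k_l}$ and $f_1$ is its convolution with the Laplace density of scale $16$. We have $|f_1'|\le f_1/16$. By Jensen's inequality,
$$f_1(x)\ge\tfrac1{32}\exp\big(-(|x|+\sqrt{k_1+1})/16\big).\tag{9}$$

It suffices to prove $|f'|\le f$, and by symmetry we take $x\ge0$. There $f_0'\le0$, so $f'\le f$. For the other direction,
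$$f+f'\ge(1-p)\sum_lq_l\Big(1-\frac x{k_l}\Big)\phi_{k_l}(x)+\tfrac{15}{16}\,pf_1(x).\tag{10}$$
All terms are nonnegative if $x\le k_1/2$. Otherwise, let $j$ be the largest index with $x>k_j/2$. The terms with $l>j$ are nonnegative. Since $ze^{-z^2/4}\le1$, the terms with $l\le j$ contribute at least $-(2\pi)^{-1/2}e^{-x^2/(4k_j)}$ to the sum.

If $j<n$, then $x\le k_{j+1}/2$, and term $j+1$ of the sum is at least
$$\tfrac12(2\pi)^{-1/2}\,e^{-k_j/40}\,e^{-x^2/(8k_j)}.$$
For large $\kappa$ this outweighs the negative contribution, because $x^2/(8k_j)\ge k_j/32$.

If $j=n$, then $e^{-x^2/(4k_n)}\le e^{-x/16-k_n/32}$. By (9) and $p=e^{-k_n/100}$, the last term of (10) exceeds this for large $\kappa$. □

*Theorem 3:* Let $\eta>0$, and suppose that $m=1$ or $\eta\ge\sigma$. There is an $\eta$-credible, $(\sigma,0)$-private scheme with at most $m$ signal values and distortion at most $C\sigma^2L_m(\eta)+u^2/4$.

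*Proof:* Take $\kappa\ge512$ as in Lemma 5, and put $\kappa'=e^{\kappa/100}\ge\kappa$. Define
$$a_1=\max\{\kappa',\,400\ln(1/\eta)\},\qquad a_{l+1}=100\ln a_l.$$
Stop at the first $n$ with $n=m$ or $a_n\le\kappa'$. Then $a_n\ge\kappa$, and we apply Lemma 5 with $(k_1,\dots,k_n)=(a_n,\dots,a_1)$.

For $C$ large enough, and in particular $C\ge100(1+\ln C)$, induction gives $a_l\le CL_l(\eta)$. Under either stopping condition, $k_1\le CL_m(\eta)$. Also, $p\le\eta^4$.

If $\eta\ge\sigma$, release $Z+u/2$. For small $\sigma_0$, the right side of (8) is at most
$$512p/\kappa+16\pi^2\sigma^2a_1\le\eta^4+\sigma/2\le\eta.$$
Lemmas 4 and 5 give the claim.

If $m=1$ and $\eta<\sigma$, release $\psi(Z)$, where $\psi$ is optimal when Step 3 is omitted. Let $D_0\le k_1\sigma^2+u^2/4$ be its distortion in that case. The platform could simulate Step 3, so $D^*\ge D_0$. Since $\psi$ and $T$ lie in $[0,1]$, we have $D(\psi(Z))\le D_0+p$, and $p\le\sigma^2$. The release is private by Lemma 5, so its distortion exceeds $\sigma^2/100$ by (4). The relative gain from any deviation is therefore at most $100p/\sigma^2\le100\eta^2\le\eta$. □

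Finally, a real-valued signal removes the overhead entirely.

*Theorem 4:* Let $R$ be exponential with mean $2\sigma^2$, and let $p=0$. The noise in $Z$ is Laplace with scale $\sigma$. The release $Z+u/2$ is $(\sigma,0)$-private and $64\pi^2\sigma^2$-credible, with distortion $2\sigma^2+u^2/4$.

*Proof:* The characteristic function of the noise is $\mathbb Ee^{-Rs^2/2}=1/(1+\sigma^2s^2)$, which is that of the Laplace law. Apply Lemma 4 with $\mathbb ER^2=8\sigma^4$. □

*Remarks:*

- Theorem 4 and Proposition 1 concern the same aggregate noise. With gamma shares, a large error comes from a few conspicuous reports. With a common variance, it is spread over all of them.
- The platform may see $R$ but must not choose it, since it would choose a small value. The task agent must not see $R$.

## V. PERFORMANCE EVALUATION

Our evaluation is analytical. We have not optimized the absolute constants, and those in Theorems 1 and 3 are far from practical.

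**Credibility versus Accuracy.** Table I collects the results when all workers may be recruited.

TABLE I. DISTORTION UNDER ASSUMPTION 1

| Scheme | Conditions | Distortion |
|---|---|---|
| Gamma shares [1] | $\delta=0$; a deviation gains a fraction at least $1-8\epsilon^2\ell^2$ | $2\sigma^2$ |
| Any scheme with $m=1$ | $\eta=\delta=0$ | $\Omega(\sigma)$ |
| Best scheme with $m=1$ | $\eta+\delta\ge e^{-1/\sigma}$ | $\Theta(\sigma^2\ln\frac1{\eta+\delta})$ |
| Best scheme with fixed $m$ | $\delta=0$, $\eta\ge\sigma$ | $\Theta(\sigma^2L_m(\eta))$ |
| Exponential variance | $\delta=0$, $\eta=64\pi^2\sigma^2$ | $2\sigma^2$ |

With equal weights, the second row reads $\Omega(1/(\epsilon N))$. Making each report private by its own Laplace noise gives distortion at most $2/(\epsilon^2N)$. For constant $\epsilon$, exact optimization by the platform thus eliminates the order-of-magnitude benefit of pooling independent noise under pure privacy.

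**Size of the Signal.** Let $\delta=0$ and $\eta\ge\sigma$. By Theorem 1, distortion $O(\sigma^2)$ requires $L_m(\eta)=O(m)$, and hence $m\ge(1-o(1))\log^*(1/\eta)$ as $\eta\to0$. Here $\log^*x$ is the number of logarithms needed to bring $x$ down to at most $1$. By Theorem 3, $m=\log^*(1/\eta)$ suffices.

**Payment versus Accuracy.** As in [1], let worker $i$ incur cost $v_i\epsilon_i$, with $v_i\in[v_{\min},v_{\max}]$. We now allow arbitrary pure privacy levels $\epsilon_i$.

*Corollary 1:* Fix $m$. Let $0<\eta\le1/10$ and $\sigma_*=\sqrt{\Delta/L_m(\eta)}$. Suppose $M\max_iw_i\le\sigma_*\le\eta/M$, where $M$ is sufficiently large in terms of $m$. Over $\eta$-credible schemes with at most $m$ signal values and distortion at most $\Delta$,
$$c\,v_{\min}\sqrt{\frac{L_m(\eta)}{m\Delta}}\ \le\ \inf\sum_iv_i\epsilon_i\ \le\ C\,v_{\max}\sqrt{\frac{L_m(\eta)}{\Delta}}.$$

*Proof:* For the upper bound, recruit all workers and apply Theorem 3 with $\sigma$ a small constant multiple of $\sigma_*$. Then $\sum_i\epsilon_i\le1/\sigma$.

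For the lower bound, take $\sigma=C'\sqrt m\,\sigma_*$ for a large absolute constant $C'$. For large $M$, Assumption 1 holds and $e^{-1/\sigma}\le\sigma\le\eta$. If the workers with $\epsilon_i\le w_i/\sigma$ had total weight at least $1/2$, Theorem 1 would give distortion above $\Delta$. Hence $\sum_i\epsilon_i\ge1/(2\sigma)$. □

Individually rational payments must cover this cost. Without credibility, Laplace noise costs at most $v_{\max}\sqrt{2/\Delta}$.

## VI. CONCLUSION

We determined, up to constants and in the ranges of Table I, the cost of making a private release nearly optimal for the platform that computes it. The cost is logarithmic for independent workers. Each additional value of a common signal applies one more logarithm, and a common exponential variance restores Laplace accuracy.

Our constructions assume that workers follow their reporting rules and that the platform minimizes worst-case distortion. A platform that knows the data lie on a coarse grid could still gain by rounding the reports. Two cases remain open: the gap between $1/(\epsilon N)$ and $1/(\epsilon^2N)$ when $\eta=\delta=0$, and the optimal distortion when $m\ge2$ and $\eta<\sigma$.
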